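\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\SetKwFor{On}{on}{do}{end}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathit{OPT}}

\title{Submodular Maximization in the MapReduce Model\\ without Guessing the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Vondr\'ak showed that a monotone submodular function on $n$ elements can be maximized under a cardinality constraint $k$ to within a factor of $1-(\frac{t}{t+1})^t-\epsilon$ in $2t$ MapReduce rounds, without duplicating the dataset. In particular, 2 rounds give $1/2-o(1)$, and $\frac{1+o(1)}{\epsilon}$ rounds give $1-1/e-\epsilon$. We give a simpler proof. It rests on one algorithm, which never estimates the optimum, and on two short lemmas. The proof also removes the loss of $\epsilon$ from the $2t$-round ratio, and needs only $O(\sqrt{nk})$ memory on every machine.
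\end{abstract}

\section{Introduction}

For a set function $f:2^V\to\mathbb{R}^+$, write $f_X(v)=f(X\cup\{v\})-f(X)$ for the \emph{marginal} of an element $v$ with respect to a set $X$. The function is \emph{monotone submodular} if $f_X(v)\ge f_Y(v)\ge 0$ whenever $X\subseteq Y$. Given such a function and an integer $1\le k\le n=|V|$, the goal is to approximate
\[
\OPT:=\max\{f(X): X\subseteq V,\ |X|\le k\}.
\]
Maximum coverage is the standard example. The greedy algorithm achieves the ratio $1-1/e$~\cite{NWF78}, but it consults the entire dataset $k$ times in succession.

In the MapReduce model, one would like a few rounds and a single copy of the data to suffice. Under these conditions Mirrokni and Zadimoghaddam~\cite{MZ15} reached the ratio $0.27$ in 2 rounds. Barbosa et al.~\cite{BENW16} reached $1/2-\epsilon$ in 2 rounds and $1-1/e-\epsilon$ in $O(1/\epsilon)$ rounds, but with $\Omega(1/\epsilon)$ copies of the data. Liu and Vondr\'ak~\cite{LV19} removed the copies, and obtained $1-(\frac{t}{t+1})^t-\epsilon$ in $2t$ rounds. The later 2-round algorithms of Chen et al.~\cite{CDK24} make fewer or less adaptive queries, at the price of smaller ratios.

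The proof in~\cite{LV19} is the simplest earlier one known to us. Its algorithm accepts elements above thresholds computed from $\OPT$, and its memory bound comes from cutting a random sample into blocks and applying Azuma's inequality. As $\OPT$ is unknown, $O(\frac1\epsilon\log k)$ guesses are run side by side. Producing these guesses within 2 rounds takes two more algorithms, one for ``dense'' and one for ``sparse'' inputs, and a balls-into-bins estimate. For $t>1$ the argument is given for $2t+2$ rounds, and the reduction to $2t$ is omitted.

\medskip
\noindent{\bf Our contribution.}
We prove the ratio $1-(\frac{t}{t+1})^t$ in $2t$ rounds, for all $k$ and $t$, with $O(\sqrt{nk})$ memory per machine (Theorem~\ref{thm:main}). The idea is to run the ordinary greedy algorithm on a random sample, and to collect every element that would have beaten one of its choices. This one collection serves all thresholds at once, so a threshold is needed only in the analysis. The guesses and the dense and sparse cases disappear. The collection is small because its size is at most the number of tails seen while waiting for $k$ heads, which Markov's inequality suffices to bound. The cost is more local computation: our central machine makes $O(k^2\sqrt{nk})$ queries, against $O(\frac1\epsilon\sqrt{nk}\log k)$ per round in~\cite{LV19}. In Section~\ref{sec:opt} we also shorten the proof from~\cite{LV19} that no choice of $t$ thresholds improves the ratio.

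The ingredients have clear precedents. Filtering against a sample is the sample-and-prune method of Kumar et al.~\cite{KMVV15}, and we keep the communication pattern of~\cite{LV19}. The closest algorithm is that of Barbosa et al.~\cite[Section~7.3]{BENW16}. It already completes every prefix of a greedy run on a sample, and its analysis already asks which elements would have changed that run. There the completions draw on greedy solutions from many random partitions, and the guarantee holds in expectation. Here we collect those elements directly, which makes the approximation argument deterministic. The two-case threshold argument in Lemma~\ref{lem:phase} is standard (see~\cite{BMKK14,LV19}), and the coin tossing in Lemma~\ref{lem:memory} follows the sampling lemma of Karger, Klein and Tarjan~\cite{KKT95}. Building a solution in installments is also used in~\cite{CDK24}, and the ratios $\frac{k}{2k-1}$ and $\frac59$ below have counterparts in streaming~\cite{HKMY20,NTMZMS18}. What we add is the combination and its analysis. No result of these papers is assumed.

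\medskip
\noindent{\bf Open question.}
Liu and Vondr\'ak asked whether the ratio $1-1/e-\epsilon$ requires $\Omega(1/\epsilon)$ rounds. Our argument does not decide this.

\subsection{The MapReduce Model}

We work in the model of Karloff et al.~\cite{KSV10}, with the conventions of~\cite{LV19}. There are $m=\lceil\sqrt{n/k}\,\rceil$ machines $M_1,\dots,M_m$ and a central machine $C$. In a round, a machine computes on the elements it holds, using an oracle for $f$, and then sends messages that arrive in the next round. Every machine may store, send and receive $O(\sqrt{nk})$ elements per round. (The central machine is given extra memory in~\cite{LV19}; we do not need it.)

As in~\cite{LV19}, the first round begins by splitting $V$ among $M_1,\dots,M_m$ and handing a common random sample to all machines. ``No duplication'' means that this sample is the only part of the input that is replicated at the start.

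\section{A greedy algorithm for submodular maximization}

Call $\Delta(X)=\OPT-f(X)$ the \emph{gap} of $X$. Fix an optimal solution $O$, which by monotonicity we may take to have exactly $k$ elements. Monotonicity and submodularity give
\begin{equation}\label{eq:gap}
\Delta(X)\le f(X\cup O)-f(X)\le\sum_{o\in O}f_X(o).
\end{equation}

A \emph{greedy step on $T\subseteq V$} adds to the current set $X$ an element $v\in T$ that maximizes $f_X(v)$, with ties broken by a fixed order on $V$. The \emph{gain} of the step is $f_X(v)$. We allow $v\in X$. If $T$ is empty, the step does nothing and has gain $0$.

\subsection{A $1/2$ approximation in 2 rounds}

Algorithm~\ref{alg:main} runs in $t$ \emph{phases} of two rounds each. Phase $\ell$ adds at most $b_\ell$ elements to the solution, where the \emph{budgets} $b_1,\dots,b_t$ are nonnegative integers with sum $k$. The 2-round algorithm is the case $t=1$, $b_1=k$. General budgets require no extra work, so we allow them from the start.

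\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{A $2t$-round algorithm with budgets $b_1+\dots+b_t=k$.}
\label{alg:main}
split $V$ into any parts $V_1,\dots,V_m$ of size $O(\sqrt{nk})$, and give $V_j$ to $M_j$\;
put each element in $S$ independently with probability $p=\sqrt{k/n}$, and give $S$ to all machines, including $C$\;
$A\leftarrow\emptyset$\;
\For{$b=b_1,\dots,b_t$}{
  \On{each machine $M_j$ (first round of the phase)}{
    starting from $G_0=A$, take $b$ greedy steps on $S$, obtaining $G_1\subseteq\dots\subseteq G_b$\;
    let $\delta_i=f(G_{i+1})-f(G_i)$ for $0\le i<b$\;
    send $R\cap V_j$ to $C$, where $R=\{v\in V: f_{G_i}(v)>\delta_i\text{ for some }0\le i<b\}$\;
  }
  \On{$C$ (second round of the phase)}{
    recompute $G_0,\dots,G_b$\;
    for $0\le i\le b$, start from $G_i$ and take $b-i$ greedy steps on $R$, obtaining $H_i$\;
    replace $A$ by a most valuable set among $H_0,\dots,H_b$, and send it to all machines\;
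  }
}
\KwRet{$A$}
\end{algorithm}

All machines compute the same sets $G_i$, and the output has at most $k$ elements. The first lemma holds for every sample $S$.

\begin{lemma}\label{lem:phase}
A phase with budget $b\ge1$ replaces $A$ by a set of gap at most $\frac{k-1}{k-1+b}\,\Delta(A)$.
\end{lemma}

\begin{proof}
Let $\tau=\Delta(A)/(k-1+b)$. We need one of $H_0,\dots,H_b$ to have gap at most $(k-1)\tau=\Delta(A)-b\tau$. Let $i$ be the first index with $\delta_i<\tau$, or $i=b$ if there is none. If each of the $b$ steps leading from $A$ to $H_i$ gains at least $\tau$, we are done.

Otherwise $i<b$, and one of these steps, taken on $R$ from a set $X\supseteq G_i$, has gain $\gamma<\tau$. Then
\[
f_X(v)\le\gamma<\tau\quad\text{for }v\in R,
\qquad\qquad
f_X(v)\le f_{G_i}(v)\le\delta_i<\tau\quad\text{for }v\notin R.
\]
If $O$ meets $R$, then~\eqref{eq:gap} gives $\Delta(X)\le\gamma+(k-1)\tau$, so $\Delta(H_i)\le\Delta(X)-\gamma\le(k-1)\tau$. If $O$ misses $R$, then~\eqref{eq:gap} gives $\Delta(G_i)\le k\delta_i$, so $\Delta(H_b)\le\Delta(G_i)-\delta_i\le(k-1)\tau$.
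\end{proof}

Since $\Delta(\emptyset)\le\OPT$, a single phase with budget $k$ has approximation ratio at least $\frac{k}{2k-1}>\frac12$.

We turn to memory and communication. The parts $V_j$ have size $O(\sqrt{nk})$, and broadcasting $A$ costs at most $mk=O(\sqrt{nk})$. The chain $G_0\subseteq\dots\subseteq G_b$ takes $O(k)$ space, and the sets $H_i$ can be tried one at a time. Only $S$ and $R$ are left to bound.

\begin{lemma}\label{lem:memory}
Let $R^*$ be the union of the sets $R$ over all phases. With probability at least $1-2e^{-k}$, both $S$ and $R^*$ have fewer than $N=\lceil4\sqrt{nk}\,\rceil$ elements.
\end{lemma}

\begin{proof}
Give each element a coin that shows heads if the element is in $S$. The algorithm uses $S$ only in its $k$ greedy steps on $S$, and we toss the coins as these steps need them. To take a step from a set $X$, scan $V$ in order of decreasing $f_X(v)$, with ties broken by the fixed order. Toss the coin of each scanned element, unless it has been tossed before, and stop at the first element whose coin shows heads. This is the element that the step selects. (If $S$ is empty, the scan exhausts $V$.)

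Every element of $R^*$ has a marginal larger than the gain in one of these steps. That scan passed over it, so its coin was tossed and showed tails. Also, each head ends one of the $k$ scans, so no coin is tossed after the $k$-th head. Hence if $|R^*|\ge N$, then at least $N$ coins are tossed, and the first $N$ tosses contain fewer than $k$ heads.

The next coin to be tossed is determined by the earlier outcomes, so we may read the outcomes from an infinite sequence of independent tosses with heads probability $p$. Let $Z$ count the heads among the first $N$ of them. As $pN\ge4k$ and $pn=\sqrt{nk}\ge k$, Markov's inequality gives
\begin{align*}
\Pr[|R^*|\ge N]&\le\Pr[Z<k]\le2^k\,\mathbb{E}[2^{-Z}]=2^k(1-p/2)^N\le(2/e^2)^k\le e^{-k},\\
\Pr[|S|\ge N]&\le2^{-N}\,\mathbb{E}[2^{|S|}]=2^{-N}(1+p)^n\le(e/16)^{\sqrt{nk}}\le e^{-k}.\qedhere
\end{align*}
\end{proof}

\subsection{A $1-\left(\frac{t}{t+1}\right)^t$ approximation in $2t$ rounds}

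We now spread the budget evenly. If $t$ divides $k$, then by Lemma~\ref{lem:phase} a phase with budget $k/t$ multiplies the gap by at most $\frac{k}{k+k/t}=\frac{t}{t+1}$, and the ratio follows at once. In general, write $k=qt+r$ with $0\le r<t$. Give $r$ phases the budget $q+1$ and the others the budget $q$. (A phase with budget $0$ changes nothing.) The following calculation shows that this rounding costs nothing.

\begin{theorem}\label{thm:main}
For every $t\ge1$, Algorithm~\ref{alg:main} with these budgets runs in $2t$ rounds, without duplication, and returns a set of at most $k$ elements with value at least $\left(1-(\frac{t}{t+1})^t\right)\OPT$. With probability at least $1-2e^{-k}$, every machine stores, sends and receives $O(\sqrt{nk})$ elements in every round.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:memory} gives the resource bounds. If $k=1$, the output is optimal by Lemma~\ref{lem:phase}. If $k\ge2$, the same lemma shows that the output $A$ satisfies
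\begin{equation}\label{eq:product}
\Delta(A)\le\OPT\cdot\prod_{\ell=1}^t\frac{k-1}{k-1+b_\ell}.
\end{equation}
Let $a=k-1+q$. Since $r\le k\le a+1$, we have $r\ln(1+\frac1a)\ge\frac{r}{a+1}\ge\frac{r-1}{a}$. Therefore
\[
\prod_{\ell=1}^t(k-1+b_\ell)=a^t\Bigl(1+\frac1a\Bigr)^r\ge a^te^{(r-1)/a}\ge\Bigl(a+\frac{r-1}{t}\Bigr)^t=(k-1)^t\Bigl(\frac{t+1}{t}\Bigr)^t,
\]
and~\eqref{eq:product} gives $\Delta(A)\le(\frac{t}{t+1})^t\,\OPT$.
\end{proof}

Thus 2 rounds give $1/2$ and 4 rounds give $5/9$. Since $(1+\frac1t)^{t+1}>e$, the ratio always exceeds $1-\frac1e-\frac1{et}$. So $2\lceil\frac{1}{e\epsilon}\rceil\le\frac1\epsilon+2$ rounds give a $(1-1/e-\epsilon)$-approximation.

\section{Optimality of the ratio for thresholding}\label{sec:opt}

Liu and Vondr\'ak complement their algorithm with a matching bound for \emph{thresholding algorithms}. Such an algorithm fixes $\alpha_1,\dots,\alpha_t>0$ and makes $t$ passes over $V$ in the given order. In pass $\ell$ it accepts each element whose marginal is at least $\alpha_\ell\cdot\OPT/k$, as long as it holds fewer than $k$ elements. The hard function below is theirs. Choosing its weights by following the algorithm shortens the calculation and avoids rounding errors. This section is independent of Theorem~\ref{thm:main}.

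\begin{theorem}
For all $k\ge2$ and $\alpha_1,\dots,\alpha_t>0$, there is an instance on which the thresholding algorithm has ratio at most $1-\bigl(1+\frac{k}{(k-1)t}\bigr)^{-t}$. This tends to $1-(\frac{t}{t+1})^t$ as $k\to\infty$.
\end{theorem}

\begin{proof}
We build a set $D$ of weighted \emph{decoys}, starting from $D=\emptyset$. For $D'\subseteq D$ of total weight $w(D')$, let $\rho(D')=1-w(D')/k$. In stage $\ell=1,\dots,t$, keep adding decoys of weight $\alpha_\ell$ while $|D|<k$ and $\rho(D)\ge\alpha_\ell$. Each such addition leaves $\rho(D)\ge\alpha_\ell(1-1/k)>0$.

The ground set lists the decoys in order of creation, followed by a set $O$ of $k$ further elements.\footnote{The MapReduce implementation in~\cite{LV19} examines a random sample first in each pass. If we pad the instance with enough elements of value zero, then with probability close to 1 all $t$ samples miss $D\cup O$, and the run is unchanged.} For $D'\subseteq D$ and $O'\subseteq O$, let
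\[
f(D'\cup O')=k-\rho(D')\,(k-|O'|).
\]
A new decoy $d$ has marginal $w(d)(1-|O'|/k)$, and a new element of $O$ has marginal $\rho(D')$. So $f$ is monotone submodular, with $f(\emptyset)=0$ and $\OPT=f(O)=k$.

Suppose that stage $\ell$ creates $n_\ell$ decoys and ends with $\rho(D)=\rho_\ell$, and set $\rho_0=1$. By induction, pass $\ell$ accepts exactly these $n_\ell$ decoys. Indeed, they meet the threshold, and after them either the solution is full or all remaining marginals are at most $\rho_\ell<\alpha_\ell$. The ratio achieved is therefore $1-\rho_t$. If $n_\ell>0$ then $\rho_\ell\ge\alpha_\ell(1-1/k)$, so in every case $\rho_{\ell-1}=\rho_\ell+n_\ell\alpha_\ell/k\le\rho_\ell\bigl(1+\frac{n_\ell}{k-1}\bigr)$. As $\sum_\ell n_\ell\le k$, the AM--GM inequality gives
\[
\frac1{\rho_t}\le\prod_{\ell=1}^t\Bigl(1+\frac{n_\ell}{k-1}\Bigr)\le\Bigl(1+\frac{k}{(k-1)t}\Bigr)^t.\qedhere
\]
\end{proof}

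\end{document}
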